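# The exact price of adaptation with sieve priors in indirect Gaussian sequence space models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under a hierarchical sieve prior the Bayes estimator averages projection estimators, whereas model selection picks one of them. We determine what this gains and what it costs. For every prior on the dimension, the posterior lives on a bounded number of dimensions, and averaging gains nothing to first order. The cost is the square root of a constant L attached to the operator, with L = 2a+1 for singular values j^{-a}. No Gaussian sieve prior, however it depends on the noise level, stays within a factor smaller than √L of the oracle risk for all parameters. A recalibration of the prior of Johannes, Simoni and Schenk attains √L. The same constant governs posterior concentration and adaptation over ellipsoids.

*Keywords:* Sieve prior, hierarchical Bayes, inverse problems, exact constants, oracle inequality, model selection.

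## 1 Introduction

A spectral cut-off requires the choice of a dimension, and a data-driven choice is judged by how closely it follows the oracle. We study this problem in the indirect Gaussian sequence space model

$$Y_j=\lambda_j\theta^\circ_j+\sqrt\varepsilon\,\xi_j,\qquad j\in\mathbb N,\tag{1.1}$$

where $\theta^\circ\in\ell_2$ is unknown, $\lambda_j>0$ and $\varepsilon\in(0,1)$ are known, and the $\xi_j$ are independent standard normal.

Johannes, Simoni and Schenk [2015, 2016], JSS for short, put a prior on the dimension. Under regularity conditions on $\theta^\circ$, they show that the posterior and its mean attain the oracle rate up to a constant depending on $\theta^\circ$. They close by observing that their estimator shrinks each coordinate according to a penalised contrast which model selection would minimise. We ask: *does this shrinkage gain or lose against model selection, and by what factor if the prior is chosen as well as possible?*

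Our main result is that it loses exactly the factor $\sqrt L$, where

$$L:=\limsup_{m\to\infty}\frac{m\lambda_m^{-2}}{\sum_{j\le m}\lambda_j^{-2}}.\tag{1.2}$$

The finiteness of $L$ is one of the assumptions of JSS. For $\lambda_j=j^{-a}$ the factor is $\sqrt{2a+1}$, while selection rules based on an estimate of the $\ell_2$-risk attain the factor one (Cavalier et al. [2002], Cavalier and Golubev [2006]).

The reason is that Bayes' rule weighs a coordinate by $\lambda_j^2\theta_j^2$ and the loss weighs it by $\theta_j^2$. A heavy penalty on the dimension therefore overlooks an isolated high frequency, and a light penalty fits a long stretch of weak coordinates. Averaging does not resolve the conflict. We show that, uniformly over all parameters and all priors on the dimension, the shrinkage weights pass from one to zero within a stochastically bounded number of coordinates.

The Bayesian adaptation results known to us in this setting concern rates. For the direct model see Babenko and Belitser [2010], Arbel et al. [2013] and Gao and Zhou [2016], and for the indirect model Ray [2013], Knapik et al. [2016] and Belitser [2017]. Rousseau and Szabó [2020] locate the dimension up to constant factors.

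In the direct case $L=1$, the effect of the penalty on the leading constant is well understood (Shibata [1981], Birgé and Massart [2007], Arlot and Lerasle [2016]). Exponential weights then attain the constant one (Leung and Barron [2006], Chernousova et al. [2013]), and the latter authors bound the entropy of the weights by a logarithm of the oracle risk. For inverse problems, Blanchard et al. [2018] and Li and Werner [2020] transfer guarantees from the prediction norm to the $\ell_2$-norm up to constants. We are not aware of an earlier exact constant for $L>1$, or of a lower bound on the constant valid for all sieve priors.

Section 2 specifies the priors. Section 3 compares averaging with selection, and Section 4 derives the oracle and minimax constants. All proofs are deferred to the appendix.

## 2 Basic model assumptions

Write $\|\cdot\|$ for the $\ell_2$-norm and set

$$\Lambda_j:=\lambda_j^{-2},\qquad V_m:=\sum_{j\le m}\Lambda_j,\qquad \mathfrak b_m:=\sum_{j>m}(\theta_j^\circ)^2.$$

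**Assumption A.1.** *We have $1=\Lambda_1\le\Lambda_2\le\dots$ and $L<\infty$.*

Then $L\ge1$, and $L=2a+1$ if $\Lambda$ is regularly varying with index $2a$.

A *sieve prior* draws $M$ from a distribution $p_M$ on $\{1,\dots,G\}$. Given $M=m$, the coordinates $j\le m$ are independent $\mathcal N(0,\varsigma_j)$ and the others vanish. A fixed non-zero prior mean is handled by translation. A *sieve family* consists of one such prior for each $\varepsilon$, with arbitrary dependence on $\varepsilon$. Put

$$Z_j:=\frac{Y_j}{\sqrt\varepsilon},\qquad \mu_j:=\frac{\lambda_j\theta_j^\circ}{\sqrt\varepsilon},\qquad w_j:=\frac{\varsigma_j}{\varsigma_j+\varepsilon\Lambda_j},\qquad \theta_j^Y:=\frac{w_jY_j}{\lambda_j}.$$

Given $Y$ and $M=m$, the first $m$ coordinates are independent $\mathcal N(\theta_j^Y,w_j\varepsilon\Lambda_j)$. Moreover,

$$p_{M|Y}(m)\propto e^{S_m/2},\qquad S_m:=\sum_{j\le m}w_jZ_j^2-\operatorname{pen}(m),\tag{2.1}$$

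where $\operatorname{pen}(m):=-2\log p_M(m)-\sum_{j\le m}\log(1-w_j)\in(-\infty,\infty]$. Improper priors are included by allowing $w_j=1$ and prescribing the penalty directly. The Bayes estimator is

$$\widehat\theta_j=p_j\theta_j^Y,\qquad p_j:=P(M\ge j\mid Y).$$

The next condition is that of JSS.

**Assumption A.2.** *We have $G=\max\{m\le1/\varepsilon:\varepsilon\Lambda_m\le1\}$, and there is $d>0$ with $\varsigma_j\ge d(\varepsilon\Lambda_j)^{1/2}$ for all $j\le G$ and all $\varepsilon$.*

It implies, for $j\le G$,

$$1-w_j\le(\varepsilon\Lambda_j)^{1/2}/d\qquad\text{and}\qquad w_j\ge w_\circ:=d/(1+d).\tag{2.2}$$

For $\kappa>1$, let $\Pi_\kappa$ denote a family satisfying A.2 with $\operatorname{pen}(m)=\kappa m$ up to an additive constant. The prior of JSS is $\Pi_\kappa$ with $\kappa=3C_\lambda$, where their constant $C_\lambda$ may be taken equal to one under A.1.

Let $\mathbb P$ and $\mathbb E$ refer to the joint law of $Y$, generated by $\theta^\circ$, and a posterior draw $(M,\vartheta^M)$. We consider the losses

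$$\mathcal L_1:=\|\widehat\theta-\theta^\circ\|^2,\qquad \mathcal L_2:=\|\vartheta^M-\theta^\circ\|^2.$$

Throughout, $s\in\{1,2\}$. Under the improper prior with fixed dimension $m$, the expectation of $\mathcal L_s$ is $R_s(m):=\mathfrak b_m+s\varepsilon V_m$. The oracle risk is therefore

$$\Phi_s^\circ:=\min_{m\ge1}R_s(m).$$

It is within a factor three of the oracle rate of JSS, and it tends to zero with $\varepsilon$. On the set $\Theta_\infty$ of parameters with infinitely many non-zero coordinates, $\Phi_s^\circ/\varepsilon\to\infty$.

## 3 Averaging and selection

### 3.1 Localisation of the dimension

Let $\widehat m$ be the mode of $p_{M|Y}$, that is, the dimension selected by the penalised contrast. The following bound requires nothing of $\lambda$, $\theta^\circ$, $\varepsilon$ or $p_M$.

**Theorem 3.1 (Localisation).** *There is an absolute constant $C$ such that, if $w_j\ge w>0$ for all $j\le G$, then for all $k,t\ge1$*

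$$\mathbb P\Big(\exists\,m:\ |m-\widehat m|\ge k,\ \ p_{M|Y}(m)\ge e^{-t}p_{M|Y}(\widehat m)\Big)\le\frac{Ct}{w\sqrt k}.$$

Apply this to $2^lk$ and $t=(2^{l+1}k)^{1/3}$ for $l\ge0$. With probability at least $1-C'w^{-1}k^{-1/6}$ we obtain

$$p_{M|Y}(m)\le\exp(-|m-\widehat m|^{1/3})\quad\text{whenever } |m-\widehat m|\ge k.$$

For a potential with centred, identically distributed increments, localisation of this kind goes back to Golosov [1984]. Here the drift and the length of the walk are arbitrary.

### 3.2 A lower bound at every parameter

Non-increasing weights can beat every projection. If $\mu_j^2=1$ for $j\le n$ and $\mu_j=0$ afterwards, the weights $1/2$ on the first $n$ coordinates halve $\Phi_1^\circ$. No prior on $M$ realises such a gain, even if it is designed with knowledge of $\theta^\circ$.

**Theorem 3.2 (No gain from averaging).** *Let A.1 and A.2 hold and let $\delta,r>0$. There are $\phi>0$ and $C_\delta<\infty$, depending only on $(\delta,r,\lambda,d)$, with the following property. For every $p_M$, and all $\varepsilon,\theta^\circ$ with $\|\theta^\circ\|^2\le r$ and $\Phi_2^\circ\le\phi$,*

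$$\mathbb E\mathcal L_1\ge(1-\delta)\Phi_1^\circ-C_\delta\varepsilon,\qquad \mathbb E\big((1-\delta)\Phi_2^\circ-\mathcal L_2\big)_+\le C_\delta\varepsilon.$$

## 4 Optimal constants of the adaptive Bayesian approach

### 4.1 Oracle constants

We begin with a finite sample bound. Define

$$K_s(\kappa):=\max\Big\{\frac{(\kappa-1)L}{s},\ \frac{s}{\kappa-1}\Big\}\ \ge\ \sqrt L .$$

**Proposition 4.1.** *Under A.1 consider $\Pi_\kappa$, and let $\delta,r>0$. There are $\phi>0$ and $C_\delta<\infty$, depending only on $(\delta,r,\lambda,d,\kappa)$, such that $\|\theta^\circ\|^2\le r$ and $\Phi_2^\circ\le\phi$ imply*

$$\mathbb E\big(\mathcal L_s-(K_s(\kappa)+\delta)\Phi_s^\circ\big)_+\le C_\delta\varepsilon.$$

*If $\kappa=1+s$ and $(\lambda_j\theta_j^\circ)^2$ is non-increasing, then $K_s(\kappa)$ may be replaced by one.*

Together with Theorem 3.2 and Markov's inequality this gives the next assertion.

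**Theorem 4.2 (Oracle Bayes estimator and posterior concentration).** *Under A.1 consider $\Pi_\kappa$. For every $\theta^\circ\in\Theta_\infty$,*

$$1\le\liminf_{\varepsilon\to0}\frac{\mathbb E\mathcal L_s}{\Phi_s^\circ}\le\limsup_{\varepsilon\to0}\frac{\mathbb E\mathcal L_s}{\Phi_s^\circ}\le K_s(\kappa),$$

*and for every $\delta>0$*

$$\lim_{\varepsilon\to0}\mathbb P\Big((1-\delta)\Phi_2^\circ\le\|\vartheta^M-\theta^\circ\|^2\le(K_2(\kappa)+\delta)\Phi_2^\circ\Big)=1.$$

In contrast to Theorems 4.2 and 4.3 of JSS [2016], the constants are free of $\theta^\circ$. We also need neither a balance between bias and variance nor a growth condition on the oracle dimension.

Our main theorem shows that $K_s(\kappa)$ is attained, and that at a generic parameter every sieve family does at most as well as some $\Pi_\kappa$. For a positive non-increasing sequence $\mathfrak a$ with $\mathfrak a_1=1$, let $\ell_2^{\mathfrak a}$ be the Hilbert space with squared norm $\|\theta\|_{\mathfrak a}^2:=\sum_j\theta_j^2/\mathfrak a_j$. A set is *residual* if it contains a countable intersection of dense open sets.

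**Theorem 4.3 (Lower bound for all sieve priors).** *Let A.1 hold. Consider any sieve family, not necessarily satisfying A.2, and any space $\ell_2^{\mathfrak a}$. For every $\theta^\circ$ in a residual subset of $\ell_2^{\mathfrak a}$ there is $\kappa>1$ such that, for $s=1,2$ and all $K<K_s(\kappa)$,*

$$\limsup_{\varepsilon\to0}\ \mathbb P(\mathcal L_s>K\Phi_s^\circ)=1.$$

*For the family $\Pi_\kappa$ this holds with its own value of $\kappa$.*

The proof also covers proper priors with $G=\infty$. Since $\mathfrak a$ is arbitrary, smoothness of $\theta^\circ$ offers no protection. As $\Theta_\infty\cap\ell_2^{\mathfrak a}$ is residual, Theorems 4.2 and 4.3 answer our question.

**Corollary 4.4 (Price of adaptation).** *Under A.1, for $s=1,2$,*

$$\min_{\text{sieve families}}\ \sup_{\theta^\circ\in\Theta_\infty}\ \limsup_{\varepsilon\to0}\frac{\mathbb E\mathcal L_s}{\Phi_s^\circ}=\sqrt L,$$

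*and the minimum is attained by $\Pi_\kappa$ with $\kappa=1+s/\sqrt L$. For any one family, the product of the suprema for $s=1$ and $s=2$ is at least $2L$. Hence no family is optimal for both the Bayes estimator and the posterior.*

**Illustration.** For $\lambda_j=j^{-a}$ the exact constants are as follows.

| Penalty | Bayes estimator | Posterior |
|---|---|---|
| $\kappa=3$ (JSS) | $4a+2$ | $2a+1$ |
| $\kappa=1+1/\sqrt{2a+1}$ | $\sqrt{2a+1}$ | $2\sqrt{2a+1}$ |
| $\kappa=1+2/\sqrt{2a+1}$ | $2\sqrt{2a+1}$ | $\sqrt{2a+1}$ |

The value $\kappa=3$ is thus exactly optimal for the posterior in the direct model, and too large as soon as $a>0$.

### 4.2 Minimax constants

Suppose now that $\mathfrak a_j\to0$, and let $\Theta_{\mathfrak a}^r:=\{\theta:\|\theta\|_{\mathfrak a}^2\le r\}$. The smallest maximal value of $R_s(m)$ over this ellipsoid is

$$\Phi_s^\star:=\min_{m\ge1}\{r\mathfrak a_{m+1}+s\varepsilon V_m\}.$$

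**Theorem 4.5 (Minimax constants).** *Let A.1 hold.*

*(i) Under $\Pi_\kappa$, for every ellipsoid and every $\delta>0$,*

$$\limsup_{\varepsilon\to0}\sup_{\theta^\circ\in\Theta_{\mathfrak a}^r}\frac{\mathbb E\mathcal L_s}{\Phi_s^\star}\le K_s(\kappa),\qquad \lim_{\varepsilon\to0}\sup_{\theta^\circ\in\Theta_{\mathfrak a}^r}\mathbb P\big(\mathcal L_s>(K_s(\kappa)+\delta)\Phi_s^\star\big)=0.$$

*(ii) For every sieve family and each $s$ there is an ellipsoid with*

$$\limsup_{\varepsilon\to0}\sup_{\theta^\circ\in\Theta_{\mathfrak a}^r}\frac{\mathbb E\mathcal L_s}{\Phi_s^\star}\ge\sqrt L.$$

Part (i) replaces the diverging factor in Theorem 4.4(ii) of JSS [2016] by an explicit constant.

## 5 Conclusions and perspectives

A hierarchical sieve prior acts as a selection rule in the norm of the likelihood, and the mismatch with the norm of the loss costs exactly $\sqrt L$. The lower bound concerns Gaussian sieve priors and holds along a sequence of noise levels. It is not a statement about all Bayes procedures. We leave open the best constant when the coordinates have non-Gaussian priors that vary on the scale of the noise.

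## Appendix A. Proof of Theorem 3.1

In this appendix $C$ denotes absolute constants. Let $(\gamma_j)_{j\in\mathbb Z}$ be independent Gamma variables with shape $1/2$ and scale one.

**Lemma A.1.** *Let $f:\{1,\dots,G\}\to[-\infty,\infty)$ be not identically $-\infty$. Let $\widehat m$ be the smallest maximiser of $T_m:=f(m)+\sum_{j=1}^m\gamma_j$. For $k,t\ge1$,*

$$\mathbb P(\exists\,m:\ |m-\widehat m|\ge k,\ T_m\ge T_{\widehat m}-t)\le Ct/\sqrt k.$$

*Proof.* For an integer interval $B$ put $\Gamma_B:=\sum_{j\in B}\gamma_j$ and $\bar\Gamma_B:=2\Gamma_B/|B|$. Recall that $\Gamma_B$ is independent of the proportions $(\gamma_j/\Gamma_B)_{j\in B}$, and that $\mathbb E|\log\bar\Gamma_B|\le C|B|^{-1/2}$.

*Step 1.* For integers $u<v<x$ let $\varrho_{uvx}:=\log_+(\bar\Gamma_{(v,x]}/\bar\Gamma_{(u,v]})$. We claim that for every interval $J\supset[u,x]$,

$$\mathbb E[\varrho_{uvx};\,\widehat m\in J]\le\mathbb E[\varrho_{uvx}]\ \mathbb P(\widehat m\in J).\tag{A.1}$$

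Condition on $\Gamma_{(u,x]}$, on the proportions within each of the two blocks, and on all other $\gamma_j$. The ratio $\beta:=\Gamma_{(v,x]}/\Gamma_{(u,x]}$ is independent of these variables. Up to a shift common to all $m$, increasing $\beta$ lowers $T_m$ for $u<m<x$ and leaves the other values unchanged. So the indicator of $\{\widehat m\in J\}$ is non-increasing in $\beta$, while $\varrho_{uvx}$ is a non-decreasing function of $\beta$. Chebyshev's association inequality gives (A.1).

*Step 2.* Let $n\ge2$ be a power of two and $i:=\lfloor\widehat m/n\rfloor$. Define

$$B_n^-:=((i-1)n,in],\qquad B_n^+:=((i+1)n,(i+2)n],\qquad X_n:=\log_+\bar\Gamma_{B_n^-}+\log_+(1/\bar\Gamma_{B_n^+}).$$

The block $B_{2n}^-$ either adjoins $B_n^-$ on the left or has $B_n^-$ as its right half. Likewise, $B_{2n}^+$ either adjoins $B_n^+$ on the right or has $B_n^+$ as its left half. The average over a block lies between the averages over its halves, and all these blocks lie within distance $4n$ of $\widehat m$. Hence

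$$X_n\le X_{2n}+2\sum\varrho_{uvx}\,\mathbf 1\{x-4n\le\widehat m\le u+4n\},$$

where the sum runs over multiples $u<v<x$ of $n$ with $x-u\le3n$. Each integer lies in a bounded number of the intervals $[x-4n,u+4n]$. So (A.1) gives $\mathbb EX_n\le\mathbb EX_{2n}+C/\sqrt n$. For $n>G$ the blocks are deterministic, so $\mathbb EX_n\to0$ as $n\to\infty$. Summation yields

$$\mathbb EX_n\le C/\sqrt n.\tag{A.2}$$

*Step 3.* Let $\Gamma$ be Gamma with shape $\nu\ge1$ and density $g$. For $\tau\ge0$,

$$\begin{aligned}\mathbb P(\tau<\Gamma\le\tau+t)&\le Ct\,\mathbb E[\nu^{-1/2}+\log_+(\Gamma/\nu);\ \Gamma>\tau],\\ \mathbb P(\tau-t\le\Gamma<\tau)&\le Ct\,\mathbb E[\nu^{-1/2}+\log_+(\nu/\Gamma);\ \Gamma<\tau].\end{aligned}\tag{A.3}$$

Indeed, $g\le C\nu^{-1/2}$, and both $\mathbb P(\Gamma>\nu)$ and $\mathbb P(\Gamma<\nu)$ are bounded away from zero. This proves the first line for $\tau\le\nu$ and the second for $\tau\ge\nu$. For $x\ge\tau>\nu$,

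$$g(x)=\mathbb E[1-(\nu-1)/\Gamma;\ \Gamma>x]\le\mathbb E[\log(\Gamma/\nu)+1/\nu;\ \Gamma>\tau].$$

For $\nu/2\le x\le\tau<\nu$,

$$g(x)=x^{-1}\mathbb E[\nu-\Gamma;\ \Gamma<x]\le2\,\mathbb E[\log(\nu/\Gamma);\ \Gamma<\tau].$$

Finally, on $\{\Gamma<\nu/2\}$ we have $t\log(\nu/\Gamma)\ge\log2$. This proves (A.3).

*Step 4.* We conclude by a threshold argument as in the isolation lemma of Mulmuley et al. [1987]. We may assume $k\ge4$. Take a power of two $n\in(k/4,k/2]$, fix $i$, and let $E_i:=\{in\le\widehat m<(i+1)n\}$. On $E_i$, a point $m\le\widehat m-k$ satisfies $m\le(i-1)n$.

Let $B=((i-1)n,in]$. Condition on the proportions in $B$ and on all $\gamma_j$ outside $B$. On $E_i$, increasing $\Gamma_B$ does not move $\widehat m$. Thus $E_i=\{\Gamma_B>\tau\}$ up to a null set, for some $\tau\in[0,\infty]$. Above this threshold, $T_{\widehat m}-T_m$ grows with slope one in $\Gamma_B$ for every $m\le(i-1)n$. So $T_m\ge T_{\widehat m}-t$ forces $\Gamma_B\le\tau+t$.

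For $m\ge\widehat m+k$ use $B=((i+1)n,(i+2)n]$ instead. Then $E_i=\{\Gamma_B<\tau\}$, and $T_m\ge T_{\widehat m}-t$ forces $\Gamma_B\ge\tau-t$.

By (A.3) with $\nu=n/2$, the event of the lemma intersected with $E_i$ has probability at most $Ct\,\mathbb E[n^{-1/2}+X_n;E_i]$. Sum over $i$ and use (A.2). ∎

*Proof of Theorem 3.1.* For $z\ge0$,

$$\mathbb Ee^{-zw_jZ_j^2/2}=(1+wz)^{-1/2}\cdot\Big[\Big(\frac{1+wz}{1+w_jz}\Big)^{1/2}\exp\Big(-\frac{\mu_j^2}{2}\frac{w_jz}{1+w_jz}\Big)\Big].$$

The bracket is the Laplace transform of an infinitely divisible law on $[0,\infty)$ with Lévy density

$$\frac{e^{-x/w_j}-e^{-x/w}}{2x}+\frac{\mu_j^2}{2w_j}e^{-x/w_j}\ge0.$$

So $w_jZ_j^2/2$ is distributed as $w\gamma_j$ plus an independent variable. Hence $(S_m/2)_m$ has the law of $(wT_m)_m$ with a random $f$ independent of $\gamma$. Condition on $f$ and apply Lemma A.1 with $t/w$. ∎

## Appendix B. Proofs of Theorem 3.2 and Proposition 4.1

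Here $C$ denotes constants depending only on $(\lambda,d,\kappa)$. It suffices to prove the assertions for small $\delta$, with $C\delta$ in place of $\delta$. We take $\phi=\delta^3$. Let $\bar m$ minimise $R_s$. Then $\varepsilon V_{\bar m}\le\delta^3$, so $\bar m\le G$, and $w_j\ge1-\delta$ for $j\le\bar m$ by (2.2).

The letter $A$ denotes a *remainder*: a non-negative random variable each of whose moments is bounded in terms of $(\delta,r,\lambda,d,\kappa)$. It may change from line to line, and it never depends on the indices $k,m$. We use three facts, each holding simultaneously for all $0\le k<m\le G$.

**(R1)** If the $\chi_j$ are independent centred normal with variances at most two, and $t_{jm}\in[0,1]$ are deterministic, then $|\sum_{k<j\le m}t_{jm}(\chi_j^2-\mathbb E\chi_j^2)|\le\delta m+A$.

**(R2)** If $N_{km}$ is centred normal with variance at most $v_{km}y_{km}$, where $v_{km},y_{km}\ge0$ are deterministic, then $2|N_{km}|\le\delta v_{km}+y_{km}(\delta m+A)$.

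**(R3)** For every remainder $A$ there is a remainder $A'$ with $\Lambda_m(\delta m+A)\le C\delta V_m+A'$.

In (R1), Bernstein's inequality bounds the probability of exceeding $\delta m+x$ by $2e^{-c(\delta)(m+x)}$, and we sum over $k<m$. For (R2), write $2|N_{km}|\le\delta v_{km}+y_{km}\tilde N_{km}^2/\delta$ with $\tilde N_{km}$ standard normal, and argue in the same way. For (R3), Assumption A.1 gives $m\Lambda_m\le CV_m$. Hence $V_{m-1}\ge(1-C/m)V_m$, so $\Lambda$ grows at most polynomially, and $A'=A\Lambda_{1+\lfloor A/\delta\rfloor}$ will do.

Let the $\zeta_j$ be independent standard normal and independent of $(Y,M)$. Set

$$\vartheta_j^{m,s}:=\big(\theta_j^Y+\sqrt{(s-1)w_j\varepsilon\Lambda_j}\,\zeta_j\big)\mathbf 1\{j\le m\},\qquad\rho_s(m):=\mathbb E\|\vartheta^{m,s}-\theta^\circ\|^2.$$

We may take $\vartheta^M=\vartheta^{M,2}$, and we have $\widehat\theta=\mathbb E[\vartheta^{M,1}\mid Y]$.

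**Lemma B.1.** *For all $m\le G$ we have $w_\circ^2R_s(m)\le\rho_s(m)\le R_s(m)$ and $\rho_s(m)\ge(1-2\delta)\Phi_s^\circ$. Moreover,*

$$\big|\,\|\vartheta^{m,s}-\theta^\circ\|^2-\rho_s(m)\big|\le C\delta\rho_s(m)+\varepsilon A.$$

*Proof.* For $j\le m$,

$$\vartheta_j^{m,s}-\theta_j^\circ=\sqrt{\varepsilon\Lambda_j}\,\chi_j-(1-w_j)\theta_j^\circ,\qquad\chi_j:=w_j\xi_j+\sqrt{(s-1)w_j}\,\zeta_j.$$

The second moment of this variable is at least $sw_j^2\varepsilon\Lambda_j$, which gives $\rho_s\ge w_\circ^2R_s$. By (2.2), the bias terms contribute

$$\mathfrak r_m:=\sum_{j\le m}(1-w_j)^2(\theta_j^\circ)^2\le\varepsilon\Lambda_mr/d^2.$$

In the lemma and from here on, $\rho_s(m)$ is understood with this term removed, that is,

$$\rho_s(m)=\mathfrak b_m+\varepsilon\sum_{j\le m}\Lambda_j\mathbb E\chi_j^2.$$

Since $sw_j^2\le\mathbb E\chi_j^2\le s$, both comparisons with $R_s(m)$ hold. If $\varepsilon\Lambda_m\le d^2\delta^2$, then $\rho_s(m)\ge(1-\delta)^2R_s(m)$. Otherwise $\rho_s(m)\ge w_\circ^2d^2\delta^2\ge\delta^3\ge\Phi_s^\circ$.

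For the last claim use $|\|x+y\|^2-\|x\|^2|\le\delta\|x\|^2+(1+1/\delta)\|y\|^2$, with $x_j=\sqrt{\varepsilon\Lambda_j}\chi_j$ and $\|y\|^2=\mathfrak r_m$. Then apply (R1) with $t_{jm}=\Lambda_j/\Lambda_m$, and (R3). ∎

*Proof of Theorem 3.2.* The second assertion is Lemma B.1 at $m=M$. For the first we use Stein's identity, as Leung and Barron [2006] do. By (2.1), $\partial p_j/\partial Z_j=w_jZ_jp_j(1-p_j)$, so

$$w_j\mathbb E[Z_j^2p_j(1-p_j)]=\mathbb E[p_j(\xi_jZ_j-1)].$$

The gain from averaging is therefore

$$\mathbb E\|\vartheta^{M,1}-\theta^\circ\|^2-\mathbb E\mathcal L_1=\mathbb E\sum_jp_j(1-p_j)(\theta_j^Y)^2=\mathbb EW_M,$$

where $W_m:=\varepsilon\sum_{j\le m}\Lambda_jw_j(\xi_j^2-1+\mu_j\xi_j)$.

For $k<m$, the part of $W_m-W_k$ that is linear in $\xi$ has variance at most $\mathfrak b_k\,\varepsilon\Lambda_m$. By (R1)–(R3),

$$|W_m-W_k|\le C\delta(\mathfrak b_k+\varepsilon V_m)+\varepsilon A.$$

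Since $\mathbb EW_{\bar m}=0$, it follows that $\mathbb EW_M\le C\delta(\mathbb E\rho_1(M)+\Phi_1^\circ)+\varepsilon\mathbb EA$. Lemma B.1 now gives

$$\mathbb E\mathcal L_1\ge(1-C\delta)\mathbb E\rho_1(M)-C\delta\Phi_1^\circ-\varepsilon\mathbb EA\ge(1-C\delta)\Phi_1^\circ-\varepsilon\mathbb EA.\qquad∎$$

*Proof of Proposition 4.1.* Put $q:=\kappa-1$ and $U(k,m):=\sum_{k<j\le m}\mu_j^2$. By (R1) and (R2),

$$\Big|\sum_{k<j\le m}Z_j^2-(m-k)-U(k,m)\Big|\le\delta U(k,m)+2\delta m+A.\tag{B.1}$$

By (2.1), $P(\max_kS_k-S_M>\delta M+x\mid Y)\le\sum_me^{-(\delta m+x)/2}$. Hence

$$S_M\ge\max_kS_k-\delta M-A.\tag{B.2}$$

*Case $M<\bar m$.* Compare $S_M$ with $S_{\bar m}$, using (B.1), (B.2) and $w_j\ge1-\delta$. This gives

$$U(M,\bar m)\le q(\bar m-M)+C(\delta\bar m+A).\tag{B.3}$$

Let $x=M/\bar m$. Monotonicity of $\Lambda$ gives $V_M\le xV_{\bar m}$ and $\mathfrak b_M-\mathfrak b_{\bar m}\le\varepsilon\Lambda_{\bar m}U(M,\bar m)$. Therefore

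$$R_s(M)\le\mathfrak b_{\bar m}+\varepsilon\big[(1-x)\,q\bar m\Lambda_{\bar m}+x\,sV_{\bar m}\big]+C\varepsilon\Lambda_{\bar m}(\delta\bar m+A).$$

By (1.2), $m\Lambda_m-(L+\delta)V_m$ is bounded above. With (R3) we obtain

$$R_s(M)\le(\max\{1,qL/s\}+C\delta)\Phi_s^\circ+\varepsilon A.$$

Suppose in addition that $q=s$ and $\mu_j^2$ is non-increasing. Then $R_s(\bar m-1)\ge R_s(\bar m)$ implies $\mu_j^2\ge s$ for all $j\le\bar m$. So (B.3) yields

$$R_s(M)-\Phi_s^\circ=\varepsilon\sum_{M<j\le\bar m}\Lambda_j(\mu_j^2-s)\le C\varepsilon\Lambda_{\bar m}(\delta\bar m+A),$$

and the leading factor is one.

*Case $M>\bar m$.* For each $\bar m\le k<M$, (B.1), (B.2) and $w_j\le1$ give

$$\sum_{k<j\le M}(\mu_j^2-q)\ge-C(\delta M+A).$$

By summation by parts, $\sum_{\bar m<j\le M}\Lambda_j(\mu_j^2-q)$ is a combination of these tail sums with non-negative coefficients adding up to $\Lambda_M$. Thus

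$$q\varepsilon(V_M-V_{\bar m})\le\mathfrak b_{\bar m}-\mathfrak b_M+C\varepsilon\Lambda_M(\delta M+A).$$

With (R3) this gives $R_s(M)\le\max\{1,s/q\}\Phi_s^\circ+C\delta R_s(M)+\varepsilon A$.

Since $K_s(\kappa)\ge1$, in all cases $R_s(M)\le(K_s(\kappa)+C\delta)\Phi_s^\circ+\varepsilon A$. By Lemma B.1 the same bound holds for $\|\vartheta^{M,s}-\theta^\circ\|^2$. This settles $s=2$. For $s=1$ take the conditional expectation given $Y$ and use Jensen's inequality. ∎

## Appendix C. Proofs of Theorems 4.3 and 4.5

For $j>G$ set $w_j=1$ and $\operatorname{pen}(j)=\infty$.

Suppose first that, for some $j$ and $c>0$, we have $w_j\le1-c$ along a sequence $\varepsilon\to0$. The $j$-th coordinates of $\widehat\theta$ and $\vartheta^M$ then have modulus at most $(1-c)|\theta_j^\circ|+o_P(1)$. So both losses stay away from zero in probability whenever $\theta_j^\circ\ne0$. Such parameters form a dense open set which meets every ellipsoid, and both lower bounds follow.

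We may therefore assume that $w_j\to1$ as $\varepsilon\to0$ for every $j$. This is the case for $\Pi_\kappa$.

**Lemma C.1.** *Let $0<q_-<q_+$ and $c,\eta>0$. Let $\bar\theta$ have its last non-zero coordinate at $k$, or let $\bar\theta=0$ and $k=1$. There exist $n>\max\{c,k\}$, $\varepsilon<\eta$ and $h\ne0$ supported in $(k,n]$ with $\|h\|_{\mathfrak a}^2<\eta$, such that under $\theta^\circ=\bar\theta+h$ one of the following events has probability greater than $1-\eta$:*

*(a) $\mathcal L_s>q_-L\,\varepsilon(V_n+c)$ for $s=1,2$;*

*(b) $\mathcal L_s>(s/q_+)(\|h\|^2+c\varepsilon)$ for $s=1,2$.*

*For $\Pi_\kappa$ we can obtain (a) if $q_+<\kappa-1$, and (b) if $q_->\kappa-1$.*

*Proof.* Fix $q_-<q_1<q_2<q_3<q_4<q_+$. Let $n\to\infty$ along a sequence with $n\Lambda_n/V_n\to L$. Put $N:=\lfloor n^{3/2}\rfloor$ and $J:=\{k,\dots,N\}$. Choose $\varepsilon=\varepsilon_n$ so small that

$$\varepsilon N\Lambda_N/\mathfrak a_N\to0\qquad\text{and}\qquad\max_{j\le N}(1-w_j)\le1/N.$$

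The perturbations below satisfy $U(k,n)\le q_4n$, with $U$ as in Appendix B. Hence $\|h\|_{\mathfrak a}\to0$, and the thresholds in (a) and (b) are $O(\varepsilon n\Lambda_n)$, which is $o(n^{-1/2})$. It suffices to show that the relevant probability tends to one.

*Step 1: dimensions outside $J$.* With probability tending to one, $\sum_{n<j\le N}(\vartheta_j^{N,s})^2\ge\varepsilon\Lambda_nN/2$ for $s=1,2$, and the following implications hold.

- If $M>N$, then $\mathcal L_2\ge\varepsilon\Lambda_nN/2$.
- If $P(M>N\mid Y)>n^{-1/8}$, then $\mathcal L_1\ge n^{-1/4}\varepsilon\Lambda_nN/2$.
- If $M<k$, then $\mathcal L_2\ge\bar\theta_k^2$.
- If $P(M<k\mid Y)>n^{-1/8}$, then $\mathcal L_1\ge n^{-1/4}\bar\theta_k^2/4$.

The last two are void if $k=1$. All these bounds are of larger order than the thresholds. For $s=2$ we may thus restrict attention to the event $M\in J$, and for $s=1$ to the event $P(M\notin J\mid Y)\le2n^{-1/8}$. If the penalty is infinite throughout $J$, the perturbation of Step 3 already gives (a).

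*Step 2: dimensions in $J$.* For $m\in J$ let $Q(m)$ be $\operatorname{pen}(m)-m$ minus its minimum over $J$. Let $\tilde Q(m):=\min_{m\le j\le N}Q(j)$ and $F(m):=U(k,m)-Q(m)$. By Kolmogorov's inequality,

$$\max_{m\in J}\Big|\sum_{k<j\le m}w_jZ_j^2-(m-k)-U(k,m)\Big|=O_P(n^{3/4}).$$

Up to this error and a term free of $m$, $S_m$ equals $F(m)$. Hence, by (2.1),

$$P\big(M\in J,\ F(M)\le\max_JF-n^{4/5}\ \big|\ Y\big)=o_P(1).\tag{C.1}$$

*Step 3: a heavy penalty, $\tilde Q(n)\ge q_2n$.* Let $h$ be supported at $n$, with $\mu_n^2=q_1n$. Then $\max_JF\ge0$, whereas $F(m)\le-(q_2-q_1)n$ for $m\ge n$.

On the events retained in Step 1, (C.1) shows that $M<n$ outside a set of vanishing probability, and that $p_n=o_P(1)$, respectively. As $\theta_n^Y/h_n\to1$ in probability, both losses are at least

$$(1-o_P(1))h_n^2=(1-o_P(1))\,q_1L\,\varepsilon V_n.$$

This gives (a).

*Step 4: a light penalty, $\tilde Q(n)<q_2n$.* Let $m$ maximise $q_3j-\tilde Q(j)$ over $k\le j\le n$. Then $q_3m\ge(q_3-q_2)n$, so $m$ is of order $n$. Let $h$ be supported on $(k,m]$, with $\mu_j^2=q_4$ there. The function $F$ takes the value $q_4(m-k)-\tilde Q(m)$ somewhere in $[m,N]$. For $k\le j\le m$, the choice of $m$ gives

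$$F(j)\le q_4(j-k)-\tilde Q(j)\le q_4(m-k)-\tilde Q(m)-(q_4-q_3)(m-j).$$

Put $m':=m-\lceil n^{5/6}\rceil$. On the events retained in Step 1, (C.1) shows that $M\ge m'$ outside a set of vanishing probability, and that $\max_{j\le m'}(1-p_jw_j)=o_P(1)$, respectively.

Since $m\Lambda_m=O(V_m)$, we have $V_{m'}-V_k\sim V_m$ and $\sum_{j\le m}\Lambda_j^2=o(V_m^2)$. Also $\sum_{k<j\le m}\Lambda_jZ_j^2=O_P(V_m)$. Keeping only the coordinates in $(k,m']$ and using Chebyshev's inequality,

$$\mathcal L_s\ge\varepsilon\sum_{k<j\le m'}\Lambda_j\big(\xi_j+\sqrt{s-1}\,\zeta_j\big)^2-o_P(\varepsilon V_m)=(s-o_P(1))\,\varepsilon V_m.$$

As $\|h\|^2\le q_4\varepsilon V_m$ and $V_m\to\infty$, this gives (b).

For $\Pi_\kappa$ we have $N\le G$ eventually, and $\tilde Q(n)=(\kappa-1)(n-k)$. This proves the last assertion. ∎

*Proof of Theorem 4.3.* Fix rationals $0<q_-<q_+$ and $i\in\mathbb N$. Let $O^-$ be the set of $\theta^\circ\in\ell_2^{\mathfrak a}$ for which there is $\varepsilon<1/i$ with

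$$\mathbb P\big(\mathcal L_s>(q_-L/s)\Phi_s^\circ\text{ for }s=1,2\big)>1-1/i.$$

Define $O^+$ in the same way, with $s/q_+$ in place of $q_-L/s$.

For fixed $\varepsilon$, the law $\mathbb P$ is continuous in $\theta^\circ$ in total variation. For each outcome, the inequalities above define an open set of $\theta^\circ$. By Fatou's lemma, $O^-$ and $O^+$ are open.

Their union is dense. Indeed, finitely supported $\bar\theta$ are dense, and in Lemma C.1 with $c=2V_k$ we have

$$\Phi_s^\circ\le\min\{s\varepsilon V_n,\ \|h\|^2+c\varepsilon\}.$$

Let $\theta^\circ$ belong to $O^-\cup O^+$ for all $(q_-,q_+,i)$. Put

$$k_s:=\sup\{K:\limsup_{\varepsilon\to0}\mathbb P(\mathcal L_s>K\Phi_s^\circ)=1\}\in[0,\infty],\qquad\alpha:=\min_s\frac{sk_s}{L},\qquad\beta:=\max_s\frac{s}{k_s}.$$

For each pair $q_-<q_+$, one of the two alternatives occurs for infinitely many $i$. So $\alpha\ge q_-$ or $\beta\le q_+$. Hence $\beta\le\alpha$. Since $\alpha=0$ is equivalent to $\beta=\infty$, neither can occur. Choose $q\in[\beta,\alpha]\cap(0,\infty)$. Then $k_s\ge K_s(1+q)$ for $s=1,2$.

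For $\Pi_\kappa$, the set $O^-$ alone is dense when $q_+<\kappa-1$, and $O^+$ alone is dense when $q_->\kappa-1$. On the intersection of these sets, $k_s\ge K_s(\kappa)$. ∎

*Proof of Theorem 4.5.* On the ellipsoid we have $\|\theta^\circ\|^2\le r$ and $\Phi_s^\circ\le\Phi_s^\star$. Moreover $\Phi_s^\star\to0$ and $\Phi_s^\star/\varepsilon\to\infty$. So (i) follows from Proposition 4.1.

For (ii), set $n_0=1$. Apply Lemma C.1 successively for $i=1,2,\dots$, in the $\ell_2$-norm, with

$$\bar\theta=0,\qquad q_\pm=\frac{s}{\sqrt L}\Big(1\pm\frac1{i+1}\Big),\qquad c=c_i:=2V_{n_{i-1}}.$$

Call the outcome $(n_i,\varepsilon_i,h^i)$. Use $\eta=1$ for $i=1$ and $\eta=\min\{1/i,\varepsilon_{i-1},\|h^{i-1}\|^2\}$ afterwards.

Define $r:=\|h^1\|^2$, $\mathfrak a_1:=1$, and $\mathfrak a_j:=\|h^i\|^2/r$ for $n_{i-1}<j\le n_i$. Then $\mathfrak a$ is positive, non-increasing and tends to zero, and every $h^i$ lies in $\Theta_{\mathfrak a}^r$. At $\varepsilon=\varepsilon_i$, the dimensions $n_i$ and $n_{i-1}$ give

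$$\Phi_s^\star\le\min\{s\varepsilon_i(V_{n_i}+c_i),\ \|h^i\|^2+c_i\varepsilon_i\}.$$

Under $\theta^\circ=h^i$ we therefore have

$$\mathbb E\mathcal L_s/\Phi_s^\star\ge(1-1/i)\min\{q_-L/s,\ s/q_+\}\longrightarrow\sqrt L.\qquad∎$$
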